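# Exact Tie-Breaking Rules for Newton Methods in Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton methods for complementarity problems often resolve a kink by a convention that uses function values only. We call such a rule exact if it gives an element of the Clarke generalized Jacobian for all data. For a semismooth vector-valued outer function and smooth data, a matrix is exact if and only if, in every direction, it lies between the two one-sided derivatives. When some data are only locally Lipschitzian, we characterize exactness at points where the outer function is not differentiable; these data must receive weight zero. Three classifications follow. A min–max expression has an exact rule if and only if it is one nested chain in which only the innermost argument may be nonsmooth. For smooth data, the projection onto a closed convex cone has an exact matrix at the origin if and only if the pointed part of the cone is self-dual in its span. For smooth data, the proximal mapping of a polyhedral convex function has an exact rule if and only if the function is separable in an orthonormal basis. Finally, for two or more equations with smooth data, exactness is equivalent to the Newton iteration being locally well defined at every solution with nonsingular generalized Jacobian.

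**Keywords** complementarity problem, nonsmooth analysis, generalized Jacobian, self-dual cone, Newton methods

**Chinese Library Classification** O22

**2010 Mathematics Subject Classification** 90C33, 49J52, 65H10

## 0 Introduction

Let $Z=(z_1,\dots,z_n)^{\mathrm T}$ be continuously differentiable and $F=(f_1,\dots,f_n)^{\mathrm T}$ be locally Lipschitzian on $\Re^n$. The complementarity problem

$$Z(x)\geqslant 0,\quad F(x)\geqslant 0,\quad Z(x)^{\mathrm T}F(x)=0 \tag{0.1}$$

is equivalent to the equations $G(x)=\min\{Z(x),F(x)\}=0$. Gao [1] solves them by a Newton method whose $i$-th row is $\nabla z_i(x)$ if $z_i(x)\leqslant f_i(x)$, and an element of $\partial_Bf_i(x)$ otherwise. The key step of his analysis is that this row is always a Clarke generalized gradient of $\min\{z_i,f_i\}$. No qualification condition is needed, and ties are decided without inspecting any derivative.

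This suggests a question. *Which nonsmooth functions admit such a rule, and when does it give an element of the generalized Jacobian of the whole system, rather than of each row?*

The chain rule in general gives only an outer estimate of the generalized Jacobian [2]. True elements are usually obtained in one of two ways. One is to impose a condition on the data, such as surjectivity of the inner derivative [5], bias parameters in a network [6], or compatibility of subdifferentials [7]. The other is to choose branches by following directions, which uses the derivatives of the data [8-11].

Three earlier observations are closer to our question. Khan and Yuan [12] showed that central differences of directional derivatives give a Clarke gradient of a scalar function of two variables. For affine data, the B-differential of $\min\{Z,F\}$ is centrally symmetric [13], so the weight $1/2$ at ties gives an element of the generalized Jacobian. Kakade and Lee [11] noted that no fixed slope for $\max\{t,0\}$ works in all nested programs. To our knowledge, the functions that admit a rule valid for all data have not been characterized.

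Theorem 2.1 gives such a characterization for semismooth functions, at every point for smooth data and at every point of nondifferentiability for Lipschitzian data. It shows that testing along lines suffices. For smooth data and a scalar function this follows by separation. For a vector function it does not, since the usual directional test $Md\in\partial_{Cl}\Phi(y)d$ describes only the plenary hull of the generalized Jacobian, which can be larger [14]. Our proof rests instead on a lemma about opposed vector fields.

Section 3 applies the theorem to the minimum function, min–max expressions, cone projections and polyhedral proximal mappings. In particular, the rule of [1] is the only exact rule for one row, and with Lipschitzian $F$ no rule works for the whole matrix at two simultaneous ties. Section 4 relates exactness to the Newton method.

## 1 Preliminaries

For a locally Lipschitzian $H$, let $\partial_BH(x)$ be the set of limits of Jacobians $JH(x_k)$ at differentiability points $x_k\to x$, and let $\partial_{Cl}H(x)=\mathrm{co}\,\partial_BH(x)$. The mapping $\partial_{Cl}H$ is upper-semicontinuous with compact values. For scalar $H$, it is unchanged if the $x_k$ avoid a given null set, and it contains $0$ at a local maximizer [2]. We write $[a,b]$ for the segment joining two vectors.

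The function $H$ is semismooth at $x$ if it is directionally differentiable there and

$$Vh-H'(x;h)=o(\|h\|),\qquad V\in\partial_{Cl}H(x+h).$$

Continuously differentiable functions, piecewise affine functions and compositions of semismooth functions are semismooth [3-4]. A positively homogeneous Lipschitzian function is semismooth at $0$, because Euler's identity gives $Vh=H(h)$ for $V\in\partial_{Cl}H(h)$.

Throughout, $\Phi:\Re^m\times\Re^l\to\Re^p$ is locally Lipschitzian and $y=(u,w)$. We call $u$ the smooth argument and $w$ the nonsmooth argument.

**Definition 1.1** A pair $(M,N)\in\Re^{p\times m}\times\Re^{p\times l}$ is *exact* for $\Phi$ at $y$ if

$$M\,JZ(x)+N\xi\in\partial_{Cl}\big(\Phi\circ(Z,F)\big)(x),\qquad \forall\,\xi\in\partial_BF(x), \tag{1.1}$$

for every $n$, every continuously differentiable $Z:\Re^n\to\Re^m$, every locally Lipschitzian $F:\Re^n\to\Re^l$ and every $x$ with $(Z(x),F(x))=y$. An *exact rule* assigns an exact pair to every $y$. If $l=0$, we speak of *smooth data* and of an exact matrix $M$.

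**Lemma 1.1** Let $\Phi$ be semismooth at $y$. Put $\gamma(t)=\Phi(y+th)$ for $t\geqslant0$ and $\gamma(t)=\Phi(y+th')$ for $t\leqslant0$. Then

$$\partial_{Cl}\gamma(0)=[\Phi'(y;h),\,-\Phi'(y;-h')].$$

**Proof** At a differentiability point $t>0$, the mean value inclusion [2, Proposition 2.6.5] and upper-semicontinuity give $\gamma'(t)\in\partial_{Cl}\Phi(y+th)h$. By semismoothness, $\gamma'(t)\to\Phi'(y;h)$ as $t\downarrow0$. Likewise $\gamma'(t)\to-\Phi'(y;-h')$ as $t\uparrow0$. If $\gamma'(0)$ exists, it equals both limits. □

## 2 Exact rules and their characterization

The first lemma says that two opposed vector fields cannot both expand volume at a uniform rate.

**Lemma 2.1** Let $W_0,W_1:\Re^n\to\Re^n$ be globally Lipschitzian, with $0\in[W_0(h),W_1(h)]$ for all $h$. Then there is no $c>0$ such that $\operatorname{div}W_0\geqslant c$ and $\operatorname{div}W_1\geqslant c$ almost everywhere.

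**Proof** Suppose that such a $c$ exists. Let $X=W_1-W_0$ and $U=\{h\mid X(h)\ne0\}$. Both fields vanish outside $U$, so the open set $U$ is nonempty. On $U$ we have

$$W_1=\theta X,\qquad W_0=(\theta-1)X,\qquad \theta=\frac{W_1^{\mathrm T}X}{\|X\|^2}\in[0,1],$$

and $\theta$ is locally Lipschitzian. Almost everywhere in $U$,

$$\operatorname{div}W_1=\theta\operatorname{div}X+\nabla\theta^{\mathrm T}X,\qquad \operatorname{div}W_0=(\theta-1)\operatorname{div}X+\nabla\theta^{\mathrm T}X.$$

Eliminating $\operatorname{div}X$ gives

$$\nabla\theta^{\mathrm T}X=(1-\theta)\operatorname{div}W_1+\theta\operatorname{div}W_0\geqslant c. \tag{2.1}$$

Choose a Lipschitz constant $\kappa>0$ of $X$ with $\|X(h)\|\leqslant\kappa(1+\|h\|)$, and define on $U$

$$b(h)=\log\|X(h)\|-\log(1+\|h\|^2).$$

Almost everywhere in $U$,

$$|\nabla b^{\mathrm T}X|\leqslant\kappa+\frac{2\kappa\|h\|(1+\|h\|)}{1+\|h\|^2}\leqslant4\kappa .$$

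By (2.1), the function $\beta=\theta+cb/(8\kappa)$ satisfies $\nabla\beta^{\mathrm T}X\geqslant c/2$ almost everywhere in $U$.

Now $\beta$ tends to $-\infty$ at the boundary of $U$ and at infinity. It therefore has a maximizer $\bar h\in U$, and $0\in\partial_{Cl}\beta(\bar h)$. But $X$ is continuous and null sets may be ignored, so every $\zeta\in\partial_{Cl}\beta(\bar h)$ satisfies $\zeta^{\mathrm T}X(\bar h)\geqslant c/2$. This is a contradiction. □

Consider the condition

$$Md\in\big[\Phi'(y;(d,s)),\,-\Phi'(y;(-d,s'))\big],\qquad\forall\,d\in\Re^m,\ s,s'\in\Re^l. \tag{2.2}$$

For smooth data it reads

$$Md\in\big[\Phi'(y;d),\,-\Phi'(y;-d)\big],\qquad\forall\,d\in\Re^m. \tag{2.3}$$

**Lemma 2.2** If $\Phi$ is directionally differentiable at $y$ and (2.2) holds, then $(M,0)$ is exact at $y$.

**Proof** Let $Z,F,x$ be as in Definition 1.1. Put $H=\Phi\circ(Z,F)$ and $A=JZ(x)$, and suppose that $MA\notin\partial_{Cl}H(x)$. By separation and upper-semicontinuity, there are $R\in\Re^{n\times p}$ and $c,\delta>0$ such that

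$$\operatorname{tr}\big(R(JH(x')-MA)\big)\geqslant c\quad\text{for almost all }x'\text{ with }\|x'-x\|<\delta.$$

Hence the vector field

$$W^t(h)=R\Big(\frac{H(x+th)-H(x)}{t}-MAh\Big),\qquad t>0,$$

has divergence at least $c$ almost everywhere in the ball $\|h\|<\delta/t$.

By the Arzelà–Ascoli theorem, there are $t_j\downarrow0$ such that $(F(x+t_jh)-F(x))/t_j$ converges locally uniformly to a globally Lipschitzian function $\hat F(h)$. Write $\Psi(d,s)=\Phi'(y;(d,s))-Md$. Since $\Phi$ is locally Lipschitzian and directionally differentiable at $y$, the fields $W^{t_j}$ converge locally uniformly to the globally Lipschitzian field

$$W(h)=R\,\Psi(Ah,\hat F(h)).$$

Integrating by parts against nonnegative test functions and passing to the limit gives $\operatorname{div}W\geqslant c$ almost everywhere. The field $W_0(h)=-W(-h)$ satisfies the same inequality.

Finally, (2.2) with $d=Ah$, $s=\hat F(h)$ and $s'=\hat F(-h)$ gives $0\in[W(h),W_0(h)]$ for every $h$. This contradicts Lemma 2.1. □

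Passing to a directional derivative in order to locate generalized Jacobians goes back to Pang and Ralph [16]. The link between their support functions and the divergence was used by Imbert [15].

**Theorem 2.1** Let $\Phi$ be semismooth at $y$. Assume that $l=0$ or that $\Phi$ is not differentiable at $y$. The following statements are equivalent.

(a) The pair $(M,N)$ is exact at $y$.

(b) For all $d\in\Re^m$ and $s,s'\in\Re^l$,

$$Md+Ns\in\big[\Phi'(y;(d,s)),\,-\Phi'(y;(-d,-s'))\big]. \tag{2.4}$$

(c) $N=0$ and (2.2) holds.

**Proof** To obtain (b) from (a), take $n=1$ and $Z(t)=u+td$. Let $F(t)=w+ts$ for $t\geqslant0$ and $F(t)=w+ts'$ for $t\leqslant0$. Then $s\in\partial_BF(0)$, and Lemma 1.1 turns (1.1) into (2.4). Lemma 2.2 shows that (c) implies (a).

Assume (b). It remains to prove $N=0$, since (2.4) then becomes (2.2). Suppose that $N\ne0$, so that $l>0$, and write $D(d,s)=\Phi'(y;(d,s))$.

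Fix $s$ with $Ns\ne0$. Taking $d=0$ and $s'=0$ in (2.4), first for $s$ and then for $-s$, we obtain

$$D(0,s)=aNs,\qquad -D(0,-s)=bNs,\qquad a,b\geqslant1.$$

Taking $d=0$ and $s'=2s$ gives $Ns\in[aNs,2bNs]$, whence $a=1$. Such vectors $s$ are dense, so $D(0,s)=Ns$ for all $s$.

Let $\Psi(d,s)=D(d,s)-Md-Ns$. This function is globally Lipschitzian and vanishes for $d=0$. Hence it is bounded in $s$ for each fixed $d$. Condition (2.4) becomes

$$0\in\big[\Psi(d,s),\,-\Psi(-d,-s')+N(s'-s)\big].$$

If $v=\Psi(d,s)\neq0$, the second endpoint lies on the ray $-\Re_+v$ for every $s'$. Take $s'=s+\tau e$ with $Ne\ne0$, divide by $|\tau|$, and let $\tau\to\pm\infty$. Then both $Ne$ and $-Ne$ lie on this ray, which is impossible.

Therefore $\Psi\equiv0$, and $\Phi'(y;\cdot)$ is linear. A locally Lipschitzian function with a linear directional derivative is differentiable at that point. This contradicts the assumption. □

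If $\Phi$ is continuously differentiable near $y$, then $J\Phi(y)$ is exact by the classical chain rule. Thus the theorem leaves out only the case where $l>0$ and $\Phi$ is differentiable at $y$ without being continuously differentiable nearby. This case does not occur for piecewise affine $\Phi$.

**Corollary 2.1** Let $l=0$, let $\Phi$ be semismooth at $y$, and put $O(d)=\frac12\big(\Phi'(y;d)-\Phi'(y;-d)\big)$.

(i) If $O$ is linear, its matrix is exact at $y$.

(ii) Suppose that $\Phi=\Phi_1\times\Phi_2$ acts on two separate blocks of variables, $y=(y_1,y_2)$, and neither $\Phi_i$ is differentiable at $y_i$. Then every exact matrix satisfies $Md=O(d)$ for all $d$.

**Proof** The vector $O(d)$ is the midpoint of the segment in (2.3), which proves (i).

For (ii), let $Q(d)=\Phi'(y;d)-O(d)$, an even function. By (2.3), $Md=O(d)+\tau(d)Q(d)$ with $|\tau(d)|\leqslant1$. Setting one block of $d$ to zero shows that $M$ is block diagonal. Thus

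$$M_id_i-O_i(d_i)=\tau(d_1,d_2)\,Q_i(d_i),\qquad i=1,2.$$

If $Q_2\equiv0$, then $\Phi_2'(y_2;\cdot)=M_2$ is linear, which is excluded. Fix $d_2$ with $Q_2(d_2)\ne0$. The second equation shows that $\tau(d_1,d_2)$ does not depend on $d_1$. In the first equation, the left side is then odd in $d_1$ and the right side is even, so both vanish. The same argument applies to the other block. □

## 3 Exact rules for complementarity problems

We first return to (0.1). The existence claim in (i) below is due to Gao [1]. That in (ii) follows for affine data from [13].

**Corollary 3.1** Let $\Phi(u,w)=\min\{u,w\}$ componentwise on $\Re^n\times\Re^n$, and let $T=\{i\mid u_i=w_i\}$.

(i) If $n=1$, $u=w$ and $w$ is a nonsmooth argument, then $(1,0)$ is the only exact pair.

(ii) Let both arguments be smooth. Selecting the smaller branch outside $T$ and averaging the two branches on $T$ is exact. If $|T|\geqslant2$, no other matrix is exact.

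(iii) If $w$ is a nonsmooth argument and $|T|\geqslant2$, there is no exact pair.

**Proof** In (i), $M=1$ satisfies (2.2), because $\min\{d,s\}\leqslant d\leqslant-\min\{-d,s'\}$. The choice $s=d$, $s'=-d$ forces $M=1$. Part (ii) follows from Corollary 2.1, since the odd part of $\min\{a,b\}$ is $(a+b)/2$. In (iii), an exact pair would have $N=0$ by Theorem 2.1. It would also be exact for smooth data, contrary to (ii). □

The obstruction in (iii) persists even if the whole set $\partial_BF(x)$ is known and may be used in any way.

**Example 3.1** Let $n=2$, $Z(x)=x$, $a=(2,-2)^{\mathrm T}$ and $b=(4,-1)^{\mathrm T}$. Put $F(x)=x+x_1a$ for $x_1\geqslant0$ and $F(x)=x+x_1b$ for $x_1\leqslant0$. Define $\tilde F$ by interchanging $a$ and $b$. Then $F(0)=\tilde F(0)$ and $\partial_BF(0)=\partial_B\tilde F(0)$.

The generalized Jacobians of $\min\{Z,F\}$ and $\min\{Z,\tilde F\}$ at $0$ consist of the matrices $I+ve_1^{\mathrm T}$ with, respectively,

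$$v\in[(0,-2)^{\mathrm T},(4,0)^{\mathrm T}]\qquad\text{and}\qquad v\in[(0,-1)^{\mathrm T},(2,0)^{\mathrm T}].$$

These segments are disjoint. So no procedure that sees only $Z$, $F(x)$ and $\partial_BF(x)$ can always return an element of $\partial_{Cl}G(x)$. This explains why [1] has to work row by row.

Next we determine how far the row rule extends. A *min–max expression* is a function built from the variables $y_1,\dots,y_r$ by minima and maxima, with repetitions allowed. Each variable is declared a smooth or a nonsmooth argument.

**Theorem 3.1** Let $\phi$ be a min–max expression that depends on all of $y_1,\dots,y_r$. It has an exact rule if and only if, after renumbering the variables, $y_1,\dots,y_{r-1}$ are smooth arguments and $\phi=\phi_1$, where

$$\phi_r=y_r,\qquad \phi_i=\min\{y_i,\phi_{i+1}\}\ \text{ or }\ \max\{y_i,\phi_{i+1}\},\quad i<r. \tag{3.1}$$

In that case, selecting the first variable with $y_i=\phi_i(y)$ is an exact rule.

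**Proof** Assume (3.1), and let $i$ be the selected index. All earlier comparisons are strict, so $\phi=\phi_i$ near $y$. If $i=r$, exactness is clear. If $i<r$, then $\phi_i-y_i$ has constant sign and vanishes at the given point. Hence $\phi'(y;h)-h_i$ has constant sign in $h$. This gives (2.2), and Lemma 2.2 applies.

For the converse we use induction on $r$, the case $r=1$ being trivial. Let $r\geqslant2$. The function $\phi$ is positively homogeneous and always equals one of its variables. It depends on at least two of them, so it is not linear, and hence not differentiable at $0$. Theorem 2.1 gives a vector $v$, vanishing at the nonsmooth arguments, with

$$v^{\mathrm T}h\in[\phi(h),-\phi(-h)],\qquad\forall\,h\in\Re^r.$$

The choice $h=(1,\dots,1)^{\mathrm T}$ gives $\sum_iv_i=1$. Thus $v_i>0$ for some smooth argument $y_i$. For $h=e_i$ both endpoints belong to $\{0,1\}$, so $\phi(e_i)=1$ or $\phi(-e_i)=-1$.

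In the first case, write $\phi$ as a maximum of minima of variables. One of these minima is $y_i$ alone, and all others containing $y_i$ are redundant. Thus $\phi=\max\{y_i,\psi\}$, where $\psi$ is a min–max expression depending on exactly the other variables. In the second case we obtain $\phi=\min\{y_i,\psi\}$ in the same way.

Near any given point, $\phi$ coincides with $\psi$ when $y_i$ is fixed at a suitable constant. So $\psi$ inherits an exact rule, and the induction hypothesis applies. □

For example, the mixed complementarity residual $\min\{x_i-a_i,\max\{x_i-b_i,f_i(x)\}\}$ has an exact row rule for Lipschitzian $f_i$. The minimum of two arbitrary Lipschitzian functions has none. Neither has the median of three arbitrary smooth functions.

In the rest of this section the data are smooth. Let $P_K$ denote the Euclidean projection onto a closed convex cone $K\subset\Re^m$. Put

$$L=K\cap(-K),\qquad E=\operatorname{span}K\cap L^\perp,\qquad K_0=K\cap E.$$

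Then $K=L\oplus K_0$. We call $K_0$ the *pointed part* of $K$.

**Theorem 3.2** The projection $P_K$ has an exact matrix at $0$ if and only if $K_0$ is self-dual in $E$. In that case the exact matrices are $P_L+\theta P_E$, where $\theta=1/2$ if $\dim E\geqslant2$, and $\theta\in[0,1]$ is arbitrary otherwise.

**Proof** By Theorem 2.1, exactness means

$$Md\in[P_K(d),-P_K(-d)],\qquad\forall\,d. \tag{3.2}$$

We have $P_K=P_L+P_{K_0}P_E$. Hence (3.2) forces $M$ to be the identity on $L$, to vanish on $(\operatorname{span}K)^\perp$ and to map $E$ into $E$. We may therefore work in $E$ and assume that $K$ is pointed with nonempty interior. The case $\dim E\leqslant1$ is immediate, so let $\dim E\geqslant2$.

Let $K^*$ be the dual cone, which is also pointed with nonempty interior. Moreau's decomposition $d=P_K(d)-P_{K^*}(-d)$ shows that $M$ satisfies (3.2) for $K$ if and only if $I-M$ satisfies it for $K^*$.

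Assume (3.2). The interiors of $K$ and $K^*$ meet. Otherwise there would be $a\neq0$ that is nonnegative on $K$ and nonpositive on $K^*$, giving $a\in K^*$ and $\|a\|^2\leqslant0$. For $d\in K\cap K^*$, condition (3.2) says $Md\in[d,0]$. An open set thus consists of eigenvectors of $M$, so $M=\theta I$ with $\theta\in[0,1]$.

The unit sphere of $E$ is connected and $K^*$ is pointed, so there is $\bar d\notin K^*\cup(-K^*)$. Both $P_K(\bar d)$ and $P_K(-\bar d)$ are nonzero. Both endpoints in (3.2) then have positive inner product with $\bar d$, whence $\theta>0$. For $d\in K^*$ we obtain $\theta d\in[P_K(d),0]\subset K$, so $K^*\subset K$. The same argument for $K^*$ and $I-M$ gives $K\subset K^*$.

Now $\bar d=P_K(\bar d)-P_K(-\bar d)$ is a difference of nonzero orthogonal vectors. Comparing coefficients in (3.2) gives $\theta=1-\theta$.

Conversely, if $K=K^*$, the midpoint of the segment in (3.2) is $d/2$. □

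**Example 3.2** The projection onto the positive semidefinite cone is semismooth, and its directional derivative is known [18-19]. Let $Y=U\operatorname{diag}(\lambda)U^{\mathrm T}$ with $U$ orthogonal, and let $\beta=\{i\mid\lambda_i=0\}$. In the basis $U$, the derivative at $Y$ projects the $\beta\times\beta$ block of the direction onto the semidefinite cone. It multiplies every other entry by

$$\omega_{ij}=\frac{\max\{\lambda_i,0\}+\max\{\lambda_j,0\}}{|\lambda_i|+|\lambda_j|}.$$

The derivative is thus a linear map plus the projection onto a cone that is self-dual in its span. By (2.3) and Theorem 3.2, setting $\omega_{ij}=1/2$ on $\beta\times\beta$ is exact. When $|\beta|\geqslant2$, this is the only exact choice. No nondegeneracy of the inner mapping is required.

Finally, let $g$ be a proper polyhedral convex function on $\Re^m$. Its proximal mapping

$$P(y)=\arg\min_x\big\{g(x)+\tfrac12\|x-y\|^2\big\}$$

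is piecewise affine. The next lemma is standard; see [4, Chapter 4] for projections.

**Lemma 3.1** Let $x=P(y)$ and $K=\{a\mid g'(x;a)=(y-x)^{\mathrm T}a\}$. Then $K$ is a polyhedral cone and $P(y+h)=x+P_K(h)$ for all small $h$.

**Proof** The function $q(a)=g'(x;a)-(y-x)^{\mathrm T}a$ is polyhedral, sublinear and nonnegative, with zero set $K$. By Hoffman's error bound, $q\geqslant c\operatorname{dist}(\cdot,K)$ for some $c>0$. Let $\|h\|\leqslant c$ and $a=P_K(h)$. For every $b$,

$$(h-a)^{\mathrm T}(b-a)=(h-a)^{\mathrm T}b\leqslant\|h\|\operatorname{dist}(b,K)\leqslant q(b)-q(a).$$

Thus $h-a\in\partial q(a)$. For small $h$ this means $y+h-(x+a)\in\partial g(x+a)$, which is the claim. □

The induction in the next proof follows the argument of Barker and Foran [17] on self-dual cones with self-dual faces.

**Lemma 3.2** If $K$ is a polyhedral cone and $P_K$ has an exact rule, then $K_0$ is generated by an orthonormal basis of $E$.

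**Proof** We use induction on $\dim K$ and may assume $E\ne\{0\}$. By Theorem 3.2, $K_0$ is self-dual in $E$. Let $K_1=K_0\cap u^\perp$ be a facet of $K_0$ with inner unit normal $u\in E$. Self-duality gives $u\in K_0$.

By Lemma 3.1, $P_K(-u+h)=P_{L\oplus K_1}(h)$ for small $h$. By positive homogeneity, $P_{L\oplus K_1}$ has an exact rule. Hence $K_1$ is generated by an orthonormal basis of $E\cap u^\perp$. The orthant $C=K_1\oplus\Re_+u$ is contained in $K_0$. Taking duals in $E$ gives $K_0=K_0^*\subset C^*=C$. □

**Theorem 3.3** For smooth data, the proximal mapping of a proper polyhedral convex function $g$ has an exact rule if and only if $g(x)=\sum_ig_i(x_i)$ in some orthonormal coordinates. In particular, the projection onto a nonempty polyhedron has an exact rule if and only if the polyhedron is a product of intervals in some orthonormal coordinates.

**Proof** If $g$ is separable, each component of $P'(y;d)$ is a positively homogeneous function of one coordinate of $d$. Its odd part is linear, and Corollary 2.1(i) applies.

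Conversely, suppose that $P$ has an exact rule. By Lemma 3.1 and positive homogeneity, so does $P_K$ for each cone $K$ of that lemma. By Lemma 3.2, for every $y$ and all small $h$,

$$P(y+h)=P(y)+P_Lh+\sum_j\max\{0,u_j^{\mathrm T}h\}\,u_j, \tag{3.3}$$

where the subspace $L$ and the orthonormal vectors $u_j\perp L$ depend on $y$. Let $\Sigma$ be the set where $P$ is not differentiable. Near $y$, it is the union of the hyperplanes $y+u_j^\perp$.

We claim that each such hyperplane $\Pi$ lies entirely in $\Sigma$. The interior of $\Sigma\cap\Pi$ relative to $\Pi$ is nonempty and open. It is also closed. Indeed, near one of its limit points, the finitely many hyperplanes given by (3.3) cover a relatively open part of $\Pi$, so one of them is $\Pi$. The claim follows by connectedness.

Thus $\Sigma$ is a locally finite union of hyperplanes, and by (3.3) any two that meet are orthogonal. Any two are therefore parallel or orthogonal. Their unit normals, up to sign, form an orthonormal system $v_1,\dots,v_k$.

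On each component of $\Re^m\setminus\Sigma$, the Jacobian $JP$ is a constant symmetric matrix. Across a single hyperplane with normal $v_i$ it changes by $\pm v_iv_i^{\mathrm T}$, and $v_i$ is an eigenvector on both sides. Any two components can be joined by a path that crosses one hyperplane at a time. So any two values of $JP$ differ by a linear combination of the matrices $v_iv_i^{\mathrm T}$, and each $v_i$ is an eigenvector of every value.

Complete $v_1,\dots,v_k$ to an orthonormal eigenbasis of one value of $JP$. In this basis all values are diagonal, so the $i$-th component of $P$ depends on $y_i$ only. Since $P$ is the gradient of the conjugate of $g+\frac12\|\cdot\|^2$, that conjugate is separable. Hence $g$ is separable. □

Thus box projections and soft thresholding have exact rules, while the projection onto a simplex of dimension at least two has none.

## 4 A Newton method and its convergence analysis

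Let $\Phi$ be semismooth everywhere, and consider the equations

$$G(x)=S(x)+\Phi(Z(x),F(x))=0,\qquad x\in\Re^p, \tag{4.1}$$

where $S$ and $Z$ are continuously differentiable and $F$ is semismooth. This form includes the minimum reformulation of (0.1). It also includes the natural residuals of cone complementarity problems and variational inequalities with smooth data, provided the projection is semismooth.

Any rule $y\mapsto(M(y),N(y))$ defines the iteration

$$x_{k+1}=x_k-V_k^{-1}G(x_k),\qquad V_k=JS(x_k)+M(y_k)JZ(x_k)+N(y_k)\xi_k, \tag{4.2}$$

where $y_k=(Z(x_k),F(x_k))$ and $\xi_k\in\partial_BF(x_k)$. Part (i) below is a direct use of the theorem of Qi and Sun [3]. Part (ii) shows that exactness cannot be dropped from it.

**Theorem 4.1** (i) Let the rule be exact, let $G(x^*)=0$, and let all matrices in $\partial_{Cl}G(x^*)$ be nonsingular. Then (4.2) is well defined and converges superlinearly to $x^*$ from every starting point near $x^*$.

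(ii) Let $p\geqslant2$. Suppose that the rule is not exact at some $y$, and that $l=0$ or $\Phi$ is not differentiable at $y$. Then there are affine $S,Z$ and a piecewise affine $F$ such that $G(0)=0$ and all matrices in $\partial_{Cl}G(0)$ are nonsingular, but (4.2) admits a singular $V_0$ at non-solutions arbitrarily close to $0$.

**Proof** (i) The function $G$ is semismooth, and exactness gives $V_k\in\partial_{Cl}G(x_k)$. By [3, Theorem 3.2], near a zero of a semismooth function whose generalized Jacobian contains only nonsingular matrices, the Newton iteration with arbitrary $V_k\in\partial_{Cl}G(x_k)$ is well defined and converges superlinearly.

(ii) By Theorem 2.1, there are $d,s,s'$ such that $r=M(y)d+N(y)s$ lies outside the segment $\Gamma$ in (2.4). Choose $\eta$ with $\eta^{\mathrm T}(v-r)>0$ for all $v\in\Gamma$, and a basis $b_2,\dots,b_p$ of $\eta^\perp$. Define

$$S(x)=-\Phi(y)-x_1r+\sum_{i=2}^px_ib_i,\qquad Z(x)=u+x_1d,$$

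and let $F(x)=w+x_1s$ for $x_1\geqslant0$ and $F(x)=w+x_1s'$ for $x_1\leqslant0$. Then $G(0)=0$, and Lemma 1.1 gives

$$\partial_{Cl}G(0)=\{(v-r,b_2,\dots,b_p)\mid v\in\Gamma\}.$$

All these matrices are nonsingular. A point $x\ne0$ with $x_1=0$ is not a solution and satisfies $(Z(x),F(x))=y$. There the choice $\xi_0=se_1^{\mathrm T}$ gives the singular matrix $V_0=(0,b_2,\dots,b_p)$. □

**Example 4.1** In (0.1), take $Z(x)=(x_2,x_2)^{\mathrm T}$ and $F(x)=(x_2-x_1,x_2+x_1)^{\mathrm T}$. The solution is $x^*=0$, and

$$\partial_{Cl}G(0)=\left\{\begin{pmatrix}-\lambda&1\\1-\lambda&1\end{pmatrix}\ \middle|\ 0\leqslant\lambda\leqslant1\right\}.$$

Every matrix in this set has determinant $-1$. On the line $x_1=0$ both rows are tied, and the rule of [1] selects the singular matrix $JZ$. This agrees with the convergence theorem of [1], whose row-wise nonsingularity assumption fails here. The rule of Corollary 3.1(ii) selects $\lambda=1/2$, and Theorem 4.1(i) applies.

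## 5 Conclusions

For a semismooth outer function, whether a kink can be resolved from function values alone is decided by the one-sided derivatives along lines. With Lipschitzian data, an exact rule must discard those data at the kink. The row rule of [1] is therefore unique, and among min–max expressions it extends precisely to nested chains with at most the innermost argument nonsmooth. With smooth data, two independent kinks force the midpoint rule. Cone projections have an exact matrix at the origin precisely when the pointed part is self-dual, and polyhedral proximal mappings have an exact rule precisely when the function is orthogonally separable. Where these conditions fail, a Newton method for two or more equations needs either a choice based on derivatives of the data or a stronger nonsingularity assumption.

## References

[1] Y. Gao, A Newton method for a nonsmooth nonlinear complementarity problem, Operations Research Transactions, 2011, 15(2), 53-58.

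[2] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[3] L. Qi and J. Sun, A nonsmooth version of Newton's method, Mathematical Programming, 1993, 58, 353-367.

[4] F. Facchinei and J. S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[5] D. Sun, The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications, Mathematics of Operations Research, 2006, 31, 761-776.

[6] W. Lee, S. Park and A. Aiken, On the correctness of automatic differentiation for neural networks with machine-representable parameters, ICML 2023, arXiv:2301.13370.

[7] L. Tian and A. M.-C. So, Testing approximate stationarity concepts for piecewise affine functions, arXiv:2501.03224, 2025.

[8] Y. Gao, Calculating an element of B-differential for a vector-valued maximum function, Numerical Functional Analysis and Optimization, 2001, 22, 561-575.

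[9] A. Horta and V. Roshchina, An algorithm for computing an element of the Clarke generalized Jacobian of a difference of max-type functions, arXiv:1108.4805, 2011.

[10] K. A. Khan and P. I. Barton, Evaluating an element of the Clarke generalized Jacobian of a composite piecewise differentiable function, ACM Transactions on Mathematical Software, 2013, 39, Article 23.

[11] S. Kakade and J. D. Lee, Provably correct automatic subdifferentiation for qualified programs, arXiv:1809.08530, 2018.

[12] K. A. Khan and Y. Yuan, Constructing a subgradient from directional derivatives for functions of two variables, arXiv:2001.10670, 2020.

[13] J.-P. Dussault, J. Ch. Gilbert and B. Plaquevent-Jourdain, On the B-differential of the componentwise minimum of two affine vector functions, Mathematical Programming Computation, 2025, 17, 1-52.

[14] J.-B. Hiriart-Urruty, Characterizations of the plenary hull of the generalized Jacobian matrix, Mathematical Programming Study, 1982, 17, 1-12.

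[15] C. Imbert, Support functions of the Clarke generalized Jacobian and of its plenary hull, Nonlinear Analysis, 2002, 49, 1111-1125.

[16] J. S. Pang and D. Ralph, Piecewise smoothness, local invertibility, and parametric analysis of normal maps, Mathematics of Operations Research, 1996, 21, 401-426.

[17] G. P. Barker and J. Foran, Self-dual cones in Euclidean spaces, Linear Algebra and its Applications, 1976, 13, 147-155.

[18] D. Sun and J. Sun, Semismooth matrix-valued functions, Mathematics of Operations Research, 2002, 27, 150-169.

[19] J. S. Pang, D. Sun and J. Sun, Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems, Mathematics of Operations Research, 2003, 28, 39-63.
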